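# Accelerated Convergence of the Unrestarted Fletcher–Reeves Method with Exact Line Searches for Strongly Convex Problems with Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study preconditioned nonlinear conjugate gradient (CG) methods, with exact line searches and without restarts, for minimizing a strongly convex function with a Lipschitz Hessian, possibly under linear equality constraints. Let $\kappa$ be the preconditioned condition number. Let $\chi=L(2\Delta_0/\mu^3)^{1/2}$, where $\mu$ is the modulus of convexity, $L$ the Lipschitz constant of the Hessian, and $\Delta_0$ the initial objective gap. From every feasible starting point, the Fletcher–Reeves method is shown to reduce the gap by a factor $\varepsilon\le1/2$ in $O((1+\chi)^{12}\sqrt\kappa\,\log(1/\varepsilon))$ iterations. It also satisfies the min–max polynomial estimate of linear CG at all iterations, up to a factor depending only on $\chi$, once each eigenvalue at the solution is widened to an interval of logarithmic radius $5\chi(1+\chi)^5$. Both estimates are independent of the dimension. The Daniel and Polak–Ribière methods have neither property. For a quartic polynomial in three variables, their asymptotic rate has the order of steepest descent from starting points arbitrarily close to the solution.

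**Key words.** nonlinear conjugate gradient method, nonlinear saddle-point problems, rate of convergence, preconditioning

**AMS subject classifications.** 65K05, 65F10, 90C25

## 1. Introduction.

We consider conjugate gradient iterations for the nonlinear saddle-point system

$$F(x)+By=f,\qquad B^tx=g. \tag{1.1}$$

Here $F=\nabla J$ for a strongly convex function $J$ on $\mathbb R^n$, and $B$ is an $n\times m$ matrix of rank $m<n$. The solution $\{x^*,y^*\}$ consists of the minimizer of $G(x)=J(x)-(f,x)$ subject to $B^tx=g$ and its multiplier. Unconstrained minimization is the case $m=0$.

When $F(x)=Ax$, the preconditioned CG method satisfies

$$\|x_k-x^*\|_A\le\max_{\lambda\in\Sigma}|\pi(\lambda)|\;\|x_0-x^*\|_A\qquad\forall\,\pi\in\mathcal P_k. \tag{1.2}$$

Here $\Sigma$ is the spectrum of the preconditioned matrix on $\ker B^t$, and $\mathcal P_k$ is the set of real polynomials of degree at most $k$ with $\pi(0)=1$. This estimate explains both the square-root dependence on the condition number and the benefit of clustered eigenvalues.

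For nonlinear $F$, Hu and Zou [11] proposed an inexact Uzawa algorithm whose inner iteration is a preconditioned form of Daniel's CG method [6], with exact line searches. They established the rate of steepest descent for this iteration and argued that its true rate should be better [11, Lemma 3.3, Remarks 3.3 and 3.4]. This leads to a question as old as the nonlinear CG method: does any of its classical versions retain (1.2)?

Global convergence of the Fletcher–Reeves method [8] was proved in [21] and [1]. With restarts every $n$ steps, the classical methods are $n$-step quadratically convergent [4], but this says little when $n$ is large. Without restarts, only linear convergence can be expected [5], [19]. Powell [20] showed that the Fletcher–Reeves method can be very slow once it has acquired a poor direction, which is a standard reason for preferring the Polak–Ribière method [17]. Preconditioning by the exact Hessian was treated in [2], and the worst-case estimates in [7] give no acceleration. Square-root rates are known for momentum methods [15], [3] and for modified CG and subspace methods [12], [13]. We know of no earlier square-root estimate, valid for all iterations, for a classical unrestarted CG method on nonquadratic problems.

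We answer the question for exact line searches, a fixed preconditioner, and a Lipschitz Hessian. Let $\kappa$ be the condition number on the initial level set, and let $\chi$ be the measure of nonlinearity defined in (3.2).

1. From any feasible starting point, the Fletcher–Reeves method halves the objective gap every $\lceil16(1+\chi)^{12}\sqrt\kappa\rceil$ iterations (Theorem 3.1).
2. It satisfies (1.2) for all $k$, up to the factor $e^{2\delta}$, after each $\lambda\in\Sigma$ is replaced by $[e^{-\delta}\lambda,e^{\delta}\lambda]$. Here $A=F'(x^*)$ and $\delta=5\chi(1+\chi)^5$ (Theorem 3.2). Thus the linear estimate is recovered as $x_0\to x^*$, with one interval width for all iterations.
3. Both statements fail for the Daniel and Polak–Ribière methods, however small $\chi$ is (Theorem 3.4). In the worst case, the asymptotic speed of the inner iteration of [11] exceeds the steepest descent bound by only a constant factor.

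The closest precedent for the second result is Greenbaum's theorem [9], which identifies slightly perturbed linear CG with exact CG for a larger matrix whose eigenvalues lie in small intervals. Its bounds on the intervals grow with the number of steps, so they do not yield an asymptotic rate. Our proof restores orthogonality in a larger space, an idea also used by Paige [16]. We do this with Blaschke–Potapov products [18] and with a refactorization identity of the kind used for discrete integrable systems [14].

Section 2 treats the CG recurrence with a matrix that changes at every step. Section 3 states the nonlinear results and proves those for the Fletcher–Reeves method. Section 4 constructs the example for the other two methods.

## 2. Conjugate gradient recurrences with varying matrices.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|v\|_A=(Av,v)^{1/2}$. For symmetric positive definite (SPD) matrices $A$ and $A'$, let $\operatorname{dist}(A,A')$ be the least $\delta\ge0$ with $e^{-\delta}A\le A'\le e^\delta A$. This is a metric. For a finite set $\Sigma\subset(0,\infty)$, put

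$$\Sigma_\delta=\bigcup_{\lambda\in\Sigma}\,[e^{-\delta}\lambda,\;e^{\delta}\lambda].$$

**Algorithm 2.1** (CG recurrence with varying matrices). *Given $r_0\in\mathbb R^n$ and SPD matrices $A_0,A_1,\dots$, set $u_{-1}=0$. For $j=0,1,\dots$, as long as $r_j\ne0$, do the following.*

Step 1. *Compute $u_j=u_{j-1}+r_j/\|r_j\|^2$.*

Step 2. *Compute $t_j=1/(A_ju_j,u_j)$ and $r_{j+1}=r_j-t_jA_ju_j$.*

Induction gives

$$(r_j,u_{j-1})=0,\qquad(r_j,u_j)=1, \tag{2.1}$$

so $u_j\neq0$ and Step 2 is well defined. For a constant matrix this is linear CG, with search directions $\|r_j\|^2u_j$.

**Theorem 2.1.** *Let $A_{-1}=A$ be an SPD matrix with spectrum $\Sigma$, and suppose that*

$$\sum_{j=0}^{k-1}\operatorname{dist}(A_{j-1},A_j)\le\delta .$$

*Then Algorithm 2.1 satisfies*

$$\|r_k\|_{A^{-1}}\le e^{\delta}\max_{\lambda\in\Sigma_\delta}|\pi(\lambda)|\;\|r_0\|_{A^{-1}}\qquad\forall\,\pi\in\mathcal P_k. \tag{2.2}$$

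*Remark 2.1.* The intervals cannot be shortened. In $\mathbb R^2$ take $A_0=\operatorname{diag}(e^{\delta/2},e^{-\delta/2})$, $r_0=(e^{-\delta/4},e^{\delta/4})^t$, and all other matrices equal to $I$. For $j\ge1$,

$$|\det(r_j,u_j)|=|\det(r_{j+1},u_j)|=\sinh(\delta/2).$$

By (2.1), $\|r_{j+1}\|=\tanh(\delta/2)\|r_j\|$, and this is exactly the Chebyshev factor of $[e^{-\delta},e^\delta]$. The motion for $j\geq1$ is that of Powell's example [20].

We prepare the proof with three lemmas. Set $A_j=A_{k-1}$ for $j\ge k$ and continue the recurrence. Let $\mathcal I$ be the finite or infinite set of indices with $r_j\ne0$.

Put $C=C_{-1}=A^{1/2}$ and

$$S_j=(C_{j-1}^{-t}A_jC_{j-1}^{-1})^{1/2},\qquad C_j=S_jC_{j-1}.$$

Then $C_j^tC_j=A_j$, and $S_j=I$ for $j\ge k$. Also $\|\log S_j\|=\frac12\operatorname{dist}(A_{j-1},A_j)$, so

$$\sum_j\|\log S_j\|\le\delta/2. \tag{2.3}$$

The vectors $q_j=r_j/\|r_j\|$ and $v_j=\sqrt{t_j}\,C_ju_j$ have unit length. For a complex number $\zeta$ with $|\zeta|=1$, define the unitary matrices

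$$X_j=I+(\zeta-1)q_jq_j^t,\qquad Y_j=I+(\zeta-1)v_jv_j^t,$$

and the matrices

$$M_j=C_{j-1}\big(I+(1-\bar\zeta)u_{j-1}r_j^t\big),\qquad N_j=C_j\big(I+(\zeta-1)u_jr_j^t\big).$$

**Lemma 2.2.** *We have $M_0=C$, $N_j=S_jM_jX_j$, and $M_{j+1}=Y_j^*N_j$.*

*Proof.* The first identity holds because $u_{-1}=0$. Since $r_j^tX_j=\zeta r_j^t$, Step 1 gives

$$\big(I+(1-\bar\zeta)u_{j-1}r_j^t\big)X_j=X_j+(\zeta-1)u_{j-1}r_j^t=I+(\zeta-1)u_jr_j^t,$$

which proves the second. Step 2 gives

$$Y_j^*C_j=C_j\big(I+(\bar\zeta-1)u_j(r_j-r_{j+1})^t\big),$$

and we also have $Y_j^*C_ju_j=\bar\zeta C_ju_j$. Hence

$$Y_j^*N_j=C_j\big(I+(\bar\zeta-1)u_j(r_j-r_{j+1})^t+(1-\bar\zeta)u_jr_j^t\big)=M_{j+1}.\qquad\square$$

Next set $\Phi_j=X_0\cdots X_{j-1}$ and $\Psi_j=Y_0\cdots Y_{j-1}$, with empty products equal to $I$. Define

$$\hat S_j=\Psi_jS_j\Psi_j^*,\qquad D_{-1}=I,\qquad D_j=\hat S_jD_{j-1}.$$

Lemma 2.2 and induction yield

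$$\Psi_jM_j\Phi_j^*=D_{j-1}C,\qquad\Psi_jN_j\Phi_{j+1}^*=D_jC. \tag{2.4}$$

Let $\mathcal H$ be the Hilbert space of square integrable $\mathbb C^n$-valued functions of $\zeta$ on the unit circle, with normalized arc length. Matrices act on $\mathcal H$ by pointwise multiplication. Put

$$\hat q_j=\Phi_jq_j,\qquad\hat v_j=\Psi_jv_j,\qquad a_j=\frac{\|r_j\|}{\sqrt{t_j}},\qquad b_{j+1}=\frac{\|r_{j+1}\|}{\sqrt{t_j}},\qquad b_0=0.$$

Terms with a zero coefficient $b_j$ are omitted below.

**Lemma 2.3.** *Each of the families $\{\hat q_j\}$ and $\{\hat v_j\}$ is orthonormal in $\mathcal H$, and*

$$C\hat q_j=a_jD_j^{-1}\hat v_j-b_jD_{j-1}^{-1}\hat v_{j-1}, \tag{2.5}$$

$$CD_j^*\hat v_j=a_j\hat q_j-b_{j+1}\hat q_{j+1}. \tag{2.6}$$

*Proof.* The vectors have unit length for every $\zeta$. For $i<j$,

$$\hat q_i^*\hat q_j=q_i^tX_i\cdots X_{j-1}q_j=\zeta\,q_i^tX_{i+1}\cdots X_{j-1}q_j.$$

This is a polynomial in $\zeta$ without constant term, so its mean over the circle is zero. The same argument applies to $\{\hat v_j\}$.

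Since $q_j=\|r_j\|(u_j-u_{j-1})$, we have

$$M_jq_j=\|r_j\|\,C_{j-1}(u_j-\bar\zeta u_{j-1})=a_jS_j^{-1}v_j-\bar\zeta b_jv_{j-1}.$$

Multiplying by $D_{j-1}^{-1}\Psi_j$, and using (2.4) and $\Psi_jv_{j-1}=\zeta\hat v_{j-1}$, we obtain (2.5).

Similarly, $C_j^tv_j=(r_j-r_{j+1})/\sqrt{t_j}$ and (2.1) give

$$N_j^*v_j=\bar\zeta a_jq_j-b_{j+1}q_{j+1}.$$

Multiplying by $\Phi_{j+1}$, and using (2.4) and $\Phi_{j+1}q_j=\zeta\hat q_j$, we obtain (2.6). $\square$

Let $\{e_j\}$ be the standard basis of $\ell^2(\mathcal I)$. Define a bidiagonal operator $W$ and a tridiagonal operator $T$ by

$$We_j=a_je_j-b_je_{j-1},\qquad T=W^*W.$$

Both are bounded, because (2.3) and (2.6) imply $a_j^2+b_{j+1}^2\le e^\delta\|A\|$.

**Lemma 2.4.** *The spectrum of $T$ is contained in $\Sigma_\delta$.*

*Proof.* Define operators from $\ell^2(\mathcal I)$ to $\mathcal H$ by

$$Qe_j=\hat q_j,\qquad Ve_j=\hat v_j,\qquad V'e_j=D_j^{-1}\hat v_j,\qquad V''e_j=D_j^*\hat v_j.$$

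The first two are isometries. The last two are bounded, since $D_j=D_{k-1}$ for $j\ge k$. Relations (2.5) and (2.6) read $CQ=V'W$ and $CV''=QW^*$. Therefore

$$C^{-1}(AQ-QT)=(V'-V'')W. \tag{2.7}$$

To estimate $V'-V''$, let $E_j^\pm=(D_j^{-1}\pm D_j^*)/2$, and write $\hat S_j=e^{\Theta_j}$ with $\Theta_j$ Hermitian. Then $E_{-1}^+=I$, $E_{-1}^-=0$, and

$$E_j^\pm=E_{j-1}^\pm\cosh\Theta_j-E_{j-1}^\mp\sinh\Theta_j.$$

Put $\tau_j=\sum_{i\le j}\|\log S_i\|$, so that $\|\Theta_j\|=\tau_j-\tau_{j-1}$. The addition formulas for $\cosh$ and $\sinh$ show by induction that, for every $\zeta$,

$$\|E_j^+\|\le\cosh\tau_j,\qquad\|E_j^-\|\le\sinh\tau_j,\qquad\|E_j^--E_{j-1}^-\|\le\sinh\tau_j-\sinh\tau_{j-1}.$$

Let $\Pi_j$ be the orthogonal projection onto the coordinates with index at least $j$. Then

$$V'-V''=2\sum_j(E_j^--E_{j-1}^-)V\Pi_j,$$

and (2.3) gives $\|V'-V''\|\le2\sinh(\delta/2)$.

Now let $z\ge0$ belong to the spectrum of $T$. Choose unit vectors $\psi_i$ with $(T-z)\psi_i\to0$, so that $\|W\psi_i\|^2\to z$. Applying (2.7) to $\psi_i$ and passing to the limit, we find

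$$\min_{\lambda\in\Sigma}\frac{|\lambda-z|}{\sqrt\lambda}\le2\sinh(\delta/2)\sqrt z .$$

Hence $z>0$, and $|\sqrt{z/\lambda}-\sqrt{\lambda/z}|\le2\sinh(\delta/2)$ for some $\lambda\in\Sigma$. This is equivalent to $|\log(z/\lambda)|\le\delta$. $\square$

*Proof of Theorem 2.1.* We may assume $r_k\ne0$. By Lemma 2.4, $T$ is invertible. Put $\eta=\|r_0\|e_0$ and $w=WT^{-1}\eta$. The equation $W^*w=\eta$ reads $a_0w_0=\|r_0\|$ and $a_jw_j=b_jw_{j-1}$ for $j\ge1$. Thus $w_j=\sqrt{t_j}$, and

$$\sum_jt_j=\|w\|^2=(T^{-1}\eta,\eta)<\infty.$$

Write $\pi(\lambda)=1-\lambda\tilde\pi(\lambda)$, where $\deg\tilde\pi<k$. Since $T$ is tridiagonal and $W$ is upper bidiagonal, $W\tilde\pi(T)\eta$ is supported on the indices below $k$. So $W\pi(T)T^{-1}\eta$ agrees with $w$ at all indices $j\ge k$. The spectral theorem and Lemma 2.4 now give

$$\sum_{j\ge k}t_j\le(\pi(T)^2T^{-1}\eta,\eta)\le\max_{\Sigma_\delta}|\pi|^2\sum_{j\ge0}t_j. \tag{2.8}$$

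It remains to compare the two sums with the residuals. By Step 2 and (2.1),

$$\|r_{j+1}\|^2_{A_j^{-1}}=\|r_j\|^2_{A_j^{-1}}-t_j. \tag{2.9}$$

Consequently $e^{-2\tau_{j-1}}\|r_j\|^2_{A_{j-1}^{-1}}$ decreases by at least $e^{-\delta}t_j$ at step $j$. This gives

$$\sum_{j\ge0}t_j\le e^\delta\|r_0\|_{A^{-1}}^2.$$

Either the recurrence terminates, or $\|r_j\|^2=a_j^2t_j\to0$. In both cases, summing (2.9) over $j\ge k$ gives

$$\sum_{j\ge k}t_j=\|r_k\|^2_{A_{k-1}^{-1}}\ge e^{-\delta}\|r_k\|^2_{A^{-1}}.$$

Substitution into (2.8) proves (2.2). $\square$

## 3. Conjugate gradient algorithms for nonlinear saddle-point problems.

### 3.1. Notation and assumptions.

Let $J$ be strongly convex and twice continuously differentiable, and let $\hat A$ be a fixed SPD preconditioner. Let the columns of $Z$ be a basis of $\ker B^t$ with $Z^t\hat AZ=I$. The matrix $Z$ is used only in the analysis.

Given $x_0$ with $B^tx_0=g$, consider the compact convex set

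$$\Omega=\{\xi:\ B^t\xi=g,\ G(\xi)\le G(x_0)\}.$$

We assume that, for constants $0<\mu\le\Lambda$ and $L\ge0$ and all $\xi,\eta\in\Omega$,

$$\mu I\le Z^tF'(\xi)Z\le\Lambda I,\qquad\|Z^t(F'(\xi)-F'(\eta))Z\|\le L\|\xi-\eta\|_{\hat A}. \tag{3.1}$$

Such constants exist for every $x_0$ if $J$ is of class $C^3$. Define

$$\Delta_k=G(x_k)-G(x^*),\qquad\kappa=\frac\Lambda\mu,\qquad\chi=\frac L\mu\sqrt{\frac{2\Delta_0}{\mu}}. \tag{3.2}$$

The number $\chi$ does not involve $\Lambda$, and we may take $\chi=0$ for linear problems. Finally, let $A=F'(x^*)$, let $\Sigma$ be the spectrum of $Z^tAZ$, and put $\kappa_*=\max\Sigma/\min\Sigma$. Then $\kappa_*\le\min\{\kappa,\operatorname{cond}(\hat A^{-1}A)\}$.

### 3.2. Algorithms and their convergence.

**Algorithm 3.1** (preconditioned nonlinear CG). *Given $x_0$ with $B^tx_0=g$, set $p_{-1}=0$ and $\beta_0=0$. For $k=0,1,\dots$, do the following.*

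Step 1. *Compute $r_k=f-F(x_k)$ and solve*

$$\hat Az_k+By_k=r_k,\qquad B^tz_k=0.$$

*Stop if $z_k=0$.*

Step 2. *Set $p_k=z_k+\beta_kp_{k-1}$. Find the minimizer $\alpha_k$ of $G(x_k+\alpha p_k)$, and update $x_{k+1}=x_k+\alpha_kp_k$.*

If the algorithm stops, we set all later iterates equal to $x^*$. The parameters of Fletcher–Reeves, Polak–Ribière, and Daniel are

$$\beta_k^{FR}=\frac{(r_k,z_k)}{(r_{k-1},z_{k-1})},\qquad\beta_k^{PR}=\frac{(r_k-r_{k-1},z_k)}{(r_{k-1},z_{k-1})},\qquad\beta_k^{D}=-\frac{(F'(x_k)z_k,p_{k-1})}{(F'(x_k)p_{k-1},p_{k-1})}.$$

With exact line searches, the Hestenes–Stiefel parameter equals $\beta_k^{PR}$. For $m=0$, the choice $\beta_k^D$ gives Algorithm 3.2 of [11]. None of these methods uses the constants in (3.1).

Step 1 implies $\|B(y_k-y^*)\|_{\hat A^{-1}}\le\|F(x_k)-F(x^*)\|_{\hat A^{-1}}$, so we state the estimates for $x_k$ only.

**Theorem 3.1.** *Assume (3.1). For every feasible $x_0$, Algorithm 3.1 with $\beta_k^{FR}$ satisfies*

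$$\Delta_{i+k}\le\frac{128\,(1+\chi)^{23}\,\kappa}{k^2}\,\Delta_i\qquad\forall\,i\ge0,\ k\ge1. \tag{3.3}$$

*In particular, for $0<\varepsilon<1$ we have $\Delta_k\le\varepsilon\Delta_0$ whenever*

$$k\ge\big\lceil16(1+\chi)^{12}\sqrt\kappa\,\big\rceil\,\big\lceil\log_2(1/\varepsilon)\big\rceil.$$

**Theorem 3.2.** *Assume (3.1), and let $\delta=5\chi(1+\chi)^5$. For every feasible $x_0$ and every $k\ge0$, Algorithm 3.1 with $\beta_k^{FR}$ satisfies*

$$\|x_k-x^*\|_A\le e^{2\delta}\max_{\lambda\in\Sigma_\delta}|\pi(\lambda)|\;\|x_0-x^*\|_A\qquad\forall\,\pi\in\mathcal P_k. \tag{3.4}$$

**Corollary 3.3.** *Under the assumptions of Theorem 3.2,*

$$\|x_k-x^*\|_A\le2e^{2\delta}\left(\frac{e^\delta\sqrt{\kappa_*}-1}{e^\delta\sqrt{\kappa_*}+1}\right)^k\|x_0-x^*\|_A. \tag{3.5}$$

*If $\Sigma$ consists of $\nu$ distinct points, then also*

$$\limsup_{k\to\infty}\|x_k-x^*\|_A^{1/k}\le\big[(e^\delta-1)(e^\delta\kappa_*)^{\nu-1}\big]^{1/\nu}. \tag{3.6}$$

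For a fixed problem, the right-hand side of (3.6) is $O(\|x_0-x^*\|^{1/\nu})$ as $x_0\to x^*$. The other two methods behave quite differently.

**Theorem 3.4.** *Let $\kappa_*>16$, $n=3$, $m=0$, and $\hat A=I$. There are a strongly convex quartic polynomial $G$ with $x^*=0$ and $A=\operatorname{diag}(1,1,\kappa_*)$, a nonempty open cone $\mathcal C$, and $\varrho>0$ with the following property. For every $x_0\in\mathcal C$ with $\|x_0\|<\varrho$, Algorithm 3.1 with either $\beta_k^D$ or $\beta_k^{PR}$ never stops, and*

$$\|x_{k+1}\|_A^2\ge\Big(1-\frac{16}{\kappa_*}\Big)\|x_k\|_A^2\qquad\forall\,k\ge2. \tag{3.7}$$

*Remark 3.1.* The limiting factor in [11, Remark 3.3] is $((\kappa_*-1)/(\kappa_*+1))^2\approx1-4/\kappa_*$, so (3.7) shows that its order is sharp. As $x_0\to0$ in Theorem 3.4, we can take $\chi\to0$ and $\kappa\to\kappa_*$. Hence neither (3.3) nor (3.4) extends to these two methods. The example concerns the sustained rate: its first two steps do reduce the error to $O(\|x_0\|^2)$.

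*Remark 3.2.* The inner tolerance of the Uzawa algorithm in [11] is met once the inner objective gap has been reduced by a prescribed factor [11, proof of Lemma 3.4]. With $\beta_k^{FR}$, Theorem 3.1 bounds the required number of steps by a multiple of $\sqrt\kappa$ whenever $\chi$ stays bounded. Note that $L$ in (3.1) is measured in the norm of the preconditioner. Converting the energy-norm constant of [11, (3.16)] to this norm introduces powers of the condition number.

*Remark 3.3.* We do not claim that the powers of $1+\chi$ are optimal. Theorem 3.2 is most informative for small $\chi$, and Theorem 3.1 gives the better iteration count for large $\chi$. Inexact line searches are not covered.

### 3.3. An analysis of the convergence of the Fletcher–Reeves method.

Step 1 gives $z_k=ZZ^tr_k$ and $(r_k,z_k)=\|Z^tr_k\|^2$. The substitution $x=x^*+Zw$ therefore turns Algorithm 3.1 into the unconstrained, unpreconditioned method for $w\mapsto G(x^*+Zw)$. It preserves all the quantities in the theorems. We thus assume $m=0$ and $\hat A=Z=I$, and we consider only indices with $r_k\ne0$.

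Put

$$u_k=\frac{p_k}{\|r_k\|^2},\qquad t_k=\alpha_k\|r_k\|^2,\qquad s_k=x_{k+1}-x_k=t_ku_k,$$

and

$$A_k=\int_0^1F'(x_k+\theta s_k)\,d\theta. \tag{3.8}$$

The formula for $\beta_k^{FR}$ gives $u_k=u_{k-1}+r_k/\|r_k\|^2$. Also $r_{k+1}=r_k-t_kA_ku_k$. The exact line search gives (2.1), and hence $t_k(A_ku_k,u_k)=1$. So the method is an instance of Algorithm 2.1.

We shall bound the total variation of the matrices $A_k$ by bounding the length of the path. Write

$$d_k=\Delta_k-\Delta_{k+1},\qquad\chi_k=\frac L\mu\sqrt{\frac{2\Delta_k}\mu},\qquad U_k=\|u_k\|^2,\qquad K_k=\mu\Delta_kU_k.$$

By (2.1) and $A_k\ge\mu I$,

$$U_k=U_{k-1}+\|r_k\|^{-2},\qquad\mu t_kU_k\le1. \tag{3.9}$$

**Lemma 3.5.** *We have $L\|s_k\|\le\mu\chi_k$ and*

$$t_k\le\Big(2+\frac L\mu\|s_k\|\Big)d_k,\qquad(r_k,x^*-x_k)\ge\varphi_k:=\Big(1+\frac1{1+\chi_k}\Big)\Delta_k. \tag{3.10}$$

*Proof.* Let $\eta$ be $x_{k+1}$ or $x^*$, and set

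$$\psi(\theta)=G(\eta+\theta(x_k-\eta))-G(\eta),\qquad h=\frac L\mu\|x_k-\eta\|.$$

In both cases $\psi'(0)=0$. Thus $\frac\mu2\|x_k-\eta\|^2\le\psi(1)\le\Delta_k$, and $h\le\chi_k$. By (3.1), $\psi''$ is Lipschitz and $|\psi'''|\le h\psi''$ almost everywhere on $[0,1]$. Define

$$I_0=\int_0^1(1-\theta)\psi''\,d\theta=\psi(1),\qquad I_1=\int_0^1\theta\psi''\,d\theta=\psi'(1)-\psi(1).$$

Integration by parts gives

$$|I_1-I_0|=\Big|\int_0^1\theta(1-\theta)\psi'''\,d\theta\Big|\le h\min\{I_0,I_1\}.$$

It follows that

$$\Big(1+\frac1{1+h}\Big)\psi(1)\le\psi'(1)\le(2+h)\psi(1).$$

For $\eta=x_{k+1}$ we have $\psi(1)=d_k$ and $\psi'(1)=t_k$. For $\eta=x^*$ we have $\psi(1)=\Delta_k$ and $\psi'(1)=(r_k,x^*-x_k)$. This proves (3.10). $\square$

For quadratic functions, Hestenes and Stiefel [10] found the identity $(x^*-x_k,u_k)=2\Delta_kU_k$. The next proof controls its defect in the nonlinear case.

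**Lemma 3.6.** *For all $k$ we have $K_k\le2(1+\chi)^8$. Moreover,*

$$\sum_{k\ge1}\|A_k-A_{k-1}\|\le L\sum_{k\ge0}\|s_k\|\le4\mu\chi(1+\chi)^5. \tag{3.11}$$

*Proof.* Let $P_k=(x^*-x_k,u_k)$. Then

$$P_k-P_{k-1}=(r_k,x^*-x_k)(U_k-U_{k-1})-t_{k-1}U_{k-1},$$

where terms with index $-1$ are zero. By (3.10) and summation by parts,

$$\varphi_kU_k\le P_k+\sum_{j<k}(t_j-\varphi_j+\varphi_{j+1})U_j. \tag{3.12}$$

We estimate the terms in (3.12). First,

$$\mu\varphi_kU_k\ge K_k,\qquad\mu P_k\le\mu\|x^*-x_k\|\,\|u_k\|\le\sqrt{2K_k}.$$

Next, with $h=(L/\mu)\sqrt{2\Delta/\mu}$, the function $\Delta\mapsto(1+(1+h)^{-1})\Delta$ has derivative

$$2-\frac h{1+h}-\frac h{2(1+h)^2}\ge2-\frac{3h}{2(1+h)}.$$

The right-hand side decreases with $h$. Together with (3.10), this gives

$$t_j-\varphi_j+\varphi_{j+1}\le\Big(\frac L\mu\|s_j\|+\frac{3\chi_j}{2(1+\chi_j)}\Big)d_j. \tag{3.13}$$

Put $\vartheta_j=\chi_j-\chi_{j+1}\ge0$. The inequality $1-\theta^2\le2(1-\theta)$ with $\theta^2=\Delta_{j+1}/\Delta_j$ shows that $\chi_jd_j/\Delta_j\le2\vartheta_j$. Hence

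$$\frac L\mu d_j\|u_j\|=\frac{\chi_jd_j}{\Delta_j}\sqrt{\frac{K_j}2}\le\vartheta_j\sqrt{2K_j}. \tag{3.14}$$

Also $\mu U_j\|s_j\|\le\|u_j\|$ by (3.9). Multiplying (3.12) by $\mu$ and using (3.13) and (3.14), we arrive at

$$K_k\le\sqrt{2K_k}+\sum_{j<k}\vartheta_j\sqrt{2K_j}+3\sum_{j<k}\frac{\vartheta_j}{1+\chi_j}K_j.$$

Here $\sum_j\vartheta_j\le\chi$ and $\sum_j\vartheta_j/(1+\chi_j)\le\log(1+\chi)$.

Fix an index $l$ and let $\bar K=\max_{j\le l}K_j$. For $k\le l$, the first two terms on the right total at most $(1+\chi)\sqrt{2\bar K}$. The discrete Gronwall inequality then gives $\bar K\le(1+\chi)^4\sqrt{2\bar K}$. Thus $\bar K\le2(1+\chi)^8$.

Finally, Lemma 3.5 and (3.14) give

$$\frac L\mu\|s_k\|=\frac L\mu t_k\|u_k\|\le(2+\chi)\vartheta_k\sqrt{2K_k}\le4(1+\chi)^5\vartheta_k.$$

Summing proves the second inequality in (3.11). The first follows from $\|A_k-F'(x_k)\|\le L\|s_k\|/2$ and $\|A_{k-1}-F'(x_k)\|\le L\|s_{k-1}\|/2$. $\square$

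The last lemma shows that the stalling described in [20] is limited in terms of $\chi$ alone.

**Lemma 3.7.** *For all $k$ we have $\|r_k\|^2\le64\Lambda(1+\chi)^{15}d_k$.*

*Proof.* Let $\gamma_k=(r_{k+1},r_k)/t_k$. Use $r_k=\|r_k\|^2(u_k-u_{k-1})$, first with $r_{k+1}=r_k-t_kA_ku_k$ and then with $r_{k-1}=r_k+t_{k-1}A_{k-1}u_{k-1}$. This gives

$$\gamma_k=\|r_k\|^2(A_ku_k,u_{k-1}),\qquad\gamma_{k-1}=\|r_k\|^2(A_{k-1}u_k,u_{k-1}).$$

Thus $\gamma_0=0$, and since $\|u_{k-1}\|\le\|u_k\|$,

$$|\gamma_k-\gamma_{k-1}|\le\|A_k-A_{k-1}\|\,\|r_k\|^2U_k.$$

Along the ray $x_k+\theta r_k$, the function $G$ is at most $G(x_k)-\theta(1-\Lambda\theta/2)\|r_k\|^2$ as long as the ray stays in $\Omega$. The ray therefore stays in $\Omega$ up to $\theta=1/\Lambda$, and $\|r_k\|^2\le2\Lambda\Delta_k$. Lemma 3.6 now gives $\|r_k\|^2U_k\le4\kappa(1+\chi)^8$ and

$$|\gamma_k|\le16\Lambda\chi(1+\chi)^{13}.$$

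Since $\|r_k-r_{k+1}\|^2=t_k^2\|A_ku_k\|^2\le\Lambda t_k$, we obtain

$$\|r_k\|^2+\|r_{k+1}\|^2\le(\Lambda+2\gamma_k)t_k\le32\Lambda(1+\chi)^{14}t_k.$$

The result follows from $t_k\le2(1+\chi)d_k$. $\square$

*Proof of Theorem 3.1.* We may assume $r_{i+k}\ne0$. By (3.9), the Cauchy–Schwarz inequality, and Lemma 3.7,

$$U_{i+k}\ge\sum_{j=i}^{i+k-1}\|r_j\|^{-2}\ge\frac{k^2}{\sum_{j=i}^{i+k-1}\|r_j\|^2}\ge\frac{k^2}{64\Lambda(1+\chi)^{15}\Delta_i}.$$

Combining this with $\mu\Delta_{i+k}U_{i+k}\le2(1+\chi)^8$ proves (3.3). The factor in (3.3) is at most $1/2$ when $k\ge16(1+\chi)^{12}\sqrt\kappa$, which gives the iteration count. $\square$

*Proof of Theorem 3.2.* Every point of $\Omega$ is within distance $\sqrt{2\Delta_0/\mu}$ of $x^*$. Hence $\|F'(\xi)-A\|\le\mu\chi$ on $\Omega$, and the same bound holds for averages of these Hessians.

If $H,H'\ge\mu I$, then $\operatorname{dist}(H,H')\le\|H-H'\|/\mu$. With $A_{-1}=A$, (3.11) therefore gives

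$$\sum_{k\ge0}\operatorname{dist}(A_{k-1},A_k)\le\chi+4\chi(1+\chi)^5\le\delta.$$

So Theorem 2.1 applies for every $k$. Furthermore, $r_k=\bar A_k(x^*-x_k)$, where $\bar A_k$ is the average of the Hessian over $[x_k,x^*]$. Since $\operatorname{dist}(A,\bar A_k)\le\chi$,

$$e^{-\chi}\|x_k-x^*\|_A\le\|r_k\|_{A^{-1}}\le e^{\chi}\|x_k-x^*\|_A.$$

Now (3.4) follows from (2.2) and $2\chi\le\delta$. $\square$

*Proof of Corollary 3.3.* For (3.5), take the scaled Chebyshev polynomial of the interval $[e^{-\delta}\min\Sigma,\;e^\delta\max\Sigma]$. For (3.6), take $\pi=\pi_0^{\lfloor k/\nu\rfloor}$ with $\pi_0(z)=\prod_{\lambda\in\Sigma}(1-z/\lambda)$. At each $z\in\Sigma_\delta$, one factor of $\pi_0$ has modulus at most $e^\delta-1$, and every other factor has modulus at most $e^\delta\kappa_*$. $\square$

## 4. An algebraic example for the Daniel and Polak–Ribière methods.

In this section we prove Theorem 3.4, writing $\kappa$ for $\kappa_*$. A wrong initial direction is known to cause linear convergence on a quadratic function [5], [19]. We show that these two methods can create a very poor direction by themselves, at the step where linear CG would terminate.

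Let $A=\operatorname{diag}(1,1,\kappa)$ and

$$G(x)=\tfrac12(Ax,x)+P(x)+\theta_0\|x\|^4, \tag{4.1}$$

where $P$ is a homogeneous cubic to be chosen. For any $P$, a sufficiently large $\theta_0>0$ gives $\nabla^2G\ge I/2$ everywhere.

Both methods satisfy

$$p_k=r_k+\beta_kp_{k-1},\qquad(r_k,p_{k-1})=0,\qquad(H_kp_k,p_{k-1})=0. \tag{4.2}$$

Here $H_k=\nabla^2G(x_k)$ for Daniel's method, and $H_k$ is the matrix $A_{k-1}$ of (3.8) for the Polak–Ribière method. We follow the quantity

$$\ell_k=\frac{\omega(r_k,p_k)}{\|r_k\|^2},\qquad\omega(v,w)=v_1w_2-v_2w_1.$$

### 4.1. The first two iterations.

Define

$$b=(-1,\sqrt{\kappa+1},1)^t,\qquad\bar\alpha_0=\frac{\kappa^2+\kappa+2}{2\kappa(\kappa+1)},\qquad a=(I-\bar\alpha_0A)^{-1}b.$$

Then $1/\kappa<\bar\alpha_0<1$ and

$$(Aa,Ab)=\frac{\kappa+2}{1-\bar\alpha_0}+\frac{\kappa^2}{1-\bar\alpha_0\kappa}=0.$$

Thus linear CG for $\frac12(Ax,x)$ moves from $a$ to $b$. Since $A$ has two distinct eigenvalues, it then moves to $0$, with some step length $\bar\alpha_1>0$. The plane spanned by $a$ and $b$ contains the third coordinate axis, so its unit normal $c$ satisfies $Ac=c$.

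**Lemma 4.1.** *There is a cubic $P$ such that the following holds for both methods. If $x_0=\sigma a'$, with $\sigma>0$ small and $a'$ close to $a$, then $r_2\ne0$. As $(\sigma,a')\to(0,a)$,*

$$\ell_2\to\ell_*:=-\frac{\kappa-1}{4\sqrt{\kappa+1}}.$$

*Proof.* Both methods, and $\ell_k$, are invariant under rescaling. We may therefore start at $a'$ and minimize

$$\sigma^{-2}G(\sigma x)=\tfrac12(Ax,x)+\sigma P(x)+\sigma^2\theta_0\|x\|^4.$$

Write $g_k$ for the gradients of this function at the iterates. By the implicit function theorem, the first two steps depend smoothly on $(\sigma,a')$ near $(0,a)$. At $\sigma=0$ we have $g_2=0$ for all $a'$. Hence $g_2/\sigma$ extends continuously to $\sigma=0$. Let $w$ be its value at $(0,a)$.

To compute $w$, take $a'=a$ and write $h=\nabla P$. Then

$$x_1=b+O(\sigma),\qquad x_2=O(\sigma),\qquad s_0=b-a+O(\sigma),\qquad s_1=-b+O(\sigma).$$

From $(g_2,s_1)=0$ we get $(w,b)=0$. From $(g_1,s_0)=0$ we get

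$$(g_2,s_0)=(g_2-g_1,s_0)=(As_1,s_0)-\sigma(h(b),b-a)+O(\sigma^2).$$

For Daniel's method, (4.2) and $h'(b)b=2h(b)$ give

$$(As_1,s_0)=2\sigma(h(b),b-a)+O(\sigma^2).$$

For the Polak–Ribière method, $(s_1,g_1-g_0)=0$ gives

$$(As_1,s_0)=\sigma(h(b)-h(a),b)+O(\sigma^2).$$

Consequently,

$$(w,b-a)=\begin{cases}(h(b),b-a)&\text{for }\beta_k^D,\\[2pt](h(b),a)-(h(a),b)&\text{for }\beta_k^{PR}.\end{cases} \tag{4.3}$$

In the coordinates $x=\xi_1a+\xi_2b+\xi_3c$, choose

$$P=\theta_1\big(\tfrac13\xi_2^3-\xi_1^2\xi_2\big)+\theta_2\xi_2^2\xi_3.$$

Both expressions in (4.3) then equal $\theta_1$. Moreover, $(h(a),c)=0$ and $(h(b),c)=\theta_2$. Hence $(p_0,c)$ and $(x_1,c)$ are $O(\sigma^2)$, while $(p_1,c)=-\sigma\theta_2+O(\sigma^2)$. Since $g_2=Ax_2+O(\sigma^2)$, it follows that $(w,c)=-\bar\alpha_1\theta_2$.

The vectors $b$, $b-a$, and $c$ form a basis. So $\theta_1$ and $\theta_2$ can be chosen to make $w$ any prescribed vector orthogonal to $b$. We take $w=(1,0,1)^t$.

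Then $(Aw,b)=\kappa-1$ and $(Ab,b)=2(\kappa+1)$. By (4.2),

$$-\frac{r_2}\sigma\to w,\qquad-\frac{p_2}\sigma\to w-\frac{\kappa-1}{2(\kappa+1)}\,b.$$

Since $\omega(w,b)=\sqrt{\kappa+1}$ and $\|w\|^2=2$, the limit of $\ell_2$ is $\ell_*$. $\square$

### 4.2. The later iterations.

Fix $G$ as above and return to the original variables. The numbers $\epsilon_k=G(x_k)^{1/2}$ are nonincreasing. Near $0$ they are comparable to $\|x_k\|$ and to $\|r_k\|$. The constants in the symbols $O(\cdot)$ below depend only on $G$.

**Lemma 4.2.** *For either method and all $x_0$ sufficiently close to $0$, we have $\sum_k\epsilon_k=O(\epsilon_0)$. If $k\ge1$ and $r_k\ne0$, then*

$$\|x_{k+1}\|_A^2\ge\Big(1-\frac1{1+\ell_k^2}-O(\epsilon_k)\Big)\|x_k\|_A^2. \tag{4.4}$$

*If also $r_{k+1}\ne0$, then*

$$\ell_{k+1}=\ell_k+O(\epsilon_{k-1})\frac{\|r_k\|^2}{\|r_{k+1}\|^2}. \tag{4.5}$$

*Proof.* By (4.2), $(r_k,p_k)=\|r_k\|^2$ and

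$$\|p_k\|_{H_k}^2+\|\beta_kp_{k-1}\|_{H_k}^2=\|r_k\|_{H_k}^2.$$

So $\|p_k\|$ is comparable to $\|r_k\|$, $\|\beta_kp_{k-1}\|=O(\|r_k\|)$, and $\ell_k=O(1)$. The step length $\alpha_k=\|r_k\|^2/(A_kp_k,p_k)$ is bounded above and away from zero. Therefore the decrease $G(x_k)-G(x_{k+1})\ge\|s_k\|^2/4$ is at least a fixed fraction of $G(x_k)$. This proves the first assertion.

Since $r_{k+1}=r_k-\alpha_kA_kp_k$ and $A_k=A+O(\epsilon_k)$,

$$\|r_{k+1}\|_{A^{-1}}^2=\|r_k\|_{A^{-1}}^2-\frac{\|r_k\|^4}{\|p_k\|_A^2}+O(\epsilon_k)\|r_k\|^2.$$

Lagrange's identity for the vectors $A^{-1/2}r_k$ and $A^{1/2}p_k$ gives

$$\|r_k\|_{A^{-1}}^2\|p_k\|_A^2\ge(r_k,p_k)^2+\omega(r_k,p_k)^2=(1+\ell_k^2)\|r_k\|^4.$$

These two relations and $\|r_j\|_{A^{-1}}=(1+O(\epsilon_j))\|x_j\|_A$ prove (4.4).

Next, (4.2) gives

$$(r_{k+1},r_k)=-(r_{k+1},\beta_kp_{k-1})=\alpha_k\big((A_k-H_k)p_k,\beta_kp_{k-1}\big)=O(\epsilon_{k-1})\|r_k\|^2.$$

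Using $H_{k+1}=A_k+O(\epsilon_k)$ and $\|r_{k+1}\|=O(\|r_k\|)$, we deduce that

$$\beta_{k+1}=\frac{(r_{k+1}-r_k,r_{k+1})}{\|r_k\|^2}+O(\epsilon_k)=\frac{\|r_{k+1}\|^2}{\|r_k\|^2}+O(\epsilon_{k-1}).$$

Finally, $\omega(Ap_k,p_k)=0$, so

$$\omega(r_{k+1},p_{k+1})=\beta_{k+1}\,\omega(r_{k+1},p_k)=\beta_{k+1}\big(\ell_k+O(\epsilon_k)\big)\|r_k\|^2.$$

Dividing by $\|r_{k+1}\|^2$ proves (4.5). $\square$

*Proof of Theorem 3.4.* We have

$$1+\ell_*^2=\frac{\kappa^2+14\kappa+17}{16(\kappa+1)}>\frac\kappa{16}.$$

Choose $0<\ell'<\ell''<|\ell_*|$ with $1+\ell'^2>\kappa/16$. By Lemma 4.1, there is an open cone $\mathcal C$ containing $a$ such that $r_2\ne0$ and $|\ell_2|\ge\ell''$ for all sufficiently small $x_0\in\mathcal C$.

Suppose that $r_j\ne0$ and $|\ell_j|\ge\ell'$ for $2\le j\le k$. If $\epsilon_0$ is small enough, (4.4) gives (3.7) at each of these indices. In particular $r_{j+1}\ne0$ and $\|r_j\|=O(\|r_{j+1}\|)$. Summing (4.5) then yields

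$$|\ell_{k+1}|\ge\ell''-O(\epsilon_0),$$

with a constant independent of $k$. For $\|x_0\|<\varrho$ with $\varrho$ sufficiently small, the right-hand side is at least $\ell'$. By induction, the algorithm never stops and (3.7) holds for all $k\ge2$. $\square$
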